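# The Exact Price of Selecting Items by Batch in the Multi-dimensional Minimum Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum knapsack problem with $m$ constraints and bounded integer variables. The greedy algorithm of Rapine and Yaman has a guarantee of $m+1$ and selects items by batch: apart from at most $m+1$ partially-copied items, it takes all copies of an item or none. We prove that for every $m\ge2$ the worst-case ratio of the best solution of this form is exactly $2-1/m$. With $m+s$ partially-copied items, the ratio is exactly $2-s/m$ when $0\le s\le m/20$, and it is strictly larger than $2-s/m$ when $s>2m/3$. The lower bounds hold whatever the running time. We also answer a question of Rapine and Yaman by showing that the best order of the constraints gives their algorithm a guarantee of exactly $m+1/2$.

*Key words:* Multi-dimensional knapsack, Minimum knapsack, Sparse solutions, Lower bounds, Greedy algorithm

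## 1. Introduction

An instance of the multi-dimensional minimum knapsack problem (mD-minKP) has a set $N$ of items and a set $M=\{1,\dots,m\}$ of dimensions. Item $j$ has a cost $f_j>0$, utilities $u_{ij}\ge0$ and a supply $b_j$, which is a positive integer or $+\infty$. Given demands $D_i>0$, the problem is

$$
\mathrm{OPT}=\min\Big\{\sum_{j\in N}f_jx_j\ :\ \sum_{j\in N}u_{ij}x_j\ge D_i\ \ \forall i\in M,\quad 0\le x\le b,\quad x\in\mathbb Z^N\Big\}.
$$

We only consider feasible instances. Item $j$ is *fully-copied* in $x$ if $x_j=b_j$, and *partially-copied* if $0<x_j<b_j$.

Rapine and Yaman [10] give an $(m+1)$-approximation algorithm, $m$-Greedy, and reach $1+m/2$ by combining it with filtering and LP rounding. They single out selection by batch as a feature of $m$-Greedy, whose solutions have at most $m+1$ partially-copied items. The aim of this paper is to determine how good any algorithm with this feature can be. For $k\ge m$, let $\mathrm{OPT}_k$ be the least cost of a feasible solution with at most $k$ partially-copied items, and let

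$$\rho(m,k)=\sup\ \mathrm{OPT}_k/\mathrm{OPT},$$

where the supremum is over all instances with $m$ constraints. When supplies are infinite, $k$ simply limits the number of distinct items used.

We now review earlier work. If the form of the solution is unrestricted, mD-minKP has an $O(\log m)$-approximation (Kolliopoulos and Young [7]) and, for fixed $m$, a polynomial time approximation scheme (Frieze and Clarke [5]; see also Pritchard [9]). The schemes fix the most expensive items and round a basic LP solution, an idea that goes back to Chandra et al. [2]. This argument gives $\rho(m,k)\le1+m/k$, the best previous bound that we know of.

Eisenbrand and Shmonin [4] and Aliev et al. [1] bound the support of exactly optimal integer solutions, and their bounds grow with the coefficients. Kuhlmann et al. [8] prescribe the size of the support and bound the resulting violation of the constraints. Here the constraints must hold and the error is in the cost. The closest results concern the maximization problem with a single item type, whose worst-case ratio was found by Kohli and Krishnamurti [6] in one dimension and by Chirkov et al. [3] in several.

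Our main contribution is the exact value of $\rho(m,k)$ when $k$ is close to $m$:

$$
\rho(m,m+1)=2-\frac1m\quad(m\ge2),\qquad\qquad \rho(m,m+s)=2-\frac sm\quad\Big(0\le s\le\frac m{20}\Big).
$$

In this range, each additional partially-copied item lowers the ratio by exactly $1/m$. The lower bound comes from a simple example made of $m$ independent knapsacks with infinite supplies. Most of the work lies in closing the gap to the classical bound $2-s/(m+s)$, that is, in proving that neither finite supplies nor interaction between the dimensions can produce a worse example. A second example shows that the formula fails for $s>2m/3$, so our range has the right order.

Section 2 gives the examples and the rounding tool. Sections 3 and 4 prove the two formulas. Section 5 answers the question in [10] about the order of the constraints, and Section 6 concludes.

## 2. Lower bounds and LP rounding

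**Theorem 1.** *For all $k\ge m\ge1$,*

$$\rho(m,k)\ \ge\ \max\Big\{3-\frac km,\ \frac{7m-k}{4m}\Big\},$$

*even on instances with infinite supplies. In particular $\rho(m,m+s)\ge2-s/m$, with strict inequality if $s>2m/3$.*

**Proof.** Let $Q\ge6$ be an integer and $\eta=6/Q$. Consider a one-dimensional knapsack with costs $(1,\eta)$, utilities $(Q,1)$ and demand $Q+1$. Its optimum is at most $1+\eta$. A solution costs at least $2$ if it uses one distinct item, and at least $1$ if it uses both. So the cost plus the number of distinct items is at least $3$. Place a disjoint copy of this knapsack in each dimension. Then $\mathrm{OPT}_k\ge3m-k$ and $\mathrm{OPT}\le m(1+\eta)$.

Next take costs $(3,1,\eta)$, utilities $(Q^2,Q,1)$ and demand $Q^2+Q+1$. The optimum is at most $4+\eta$. A solution of cost below $6$ has fewer than $Q$ copies in total. It therefore contains the first item exactly once and the second at least once. If it omits the third item, it contains the second at least twice. So the cost plus the number of distinct items is always at least $7$. With $m$ disjoint copies, $\mathrm{OPT}_k\ge7m-k$ and $\mathrm{OPT}\le m(4+\eta)$.

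Let $Q\to\infty$. The second bound exceeds the first exactly when $k>5m/3$. □

We write $f(x)=\sum_jf_jx_j$ and $u_i(x)=\sum_ju_{ij}x_j$. For a set $S$ of items, $f(S)=\sum_{j\in S}f_j$, and likewise for other quantities indexed by items. We abbreviate $S\setminus\{j\}$ to $S-j$.

**Lemma 1.** *Let $y$ be a real vector with $0\le y\le b$, let $A\subseteq N$ and let $J\subseteq M$. The coordinates of $y$ in $A$ can be changed within their bounds so that $f(y)$ does not increase, $u_i(y)$ does not decrease for $i\in J$, and at most $|J|$ of these coordinates lie strictly between their bounds. The same holds if $[0,b_j]$ is replaced by a subinterval with integer endpoints that contains $y_j$.*

**Proof.** Take an optimal vertex of the linear program that minimizes $f$ subject to these $|J|$ inequalities and the bounds. □

We call this operation *reducing $y$ on $A$ over $J$*, and the items of $A$ left strictly between their bounds *basic*. Rounding up a basic item $j$ costs less than $f_j$.

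The upper bounds share the following setting. Fix a feasible solution $x^*$ and let $P$ be its set of partially-copied items, which we may assume is nonempty. Items outside $P$ keep their values and are ignored. For $j\in P$, define the *weight* $w_j=f_jx_j^*\ge f_j$ and put $a_{ij}=u_{ij}x_j^*$. Scale the costs so that $w(P)=m$.

A *$k$-cover* is an integer vector $x$ on $P$, within the bounds, that has at most $k$ partially-copied items and satisfies $u_i(x)\ge a_i(P)$ for all $i$. Its *loss* is $f(x)-m$. Since $f(x^*)\ge m$, a $k$-cover of loss at most $m-s$ yields a feasible solution with at most $k$ partially-copied items and cost at most $(2-s/m)f(x^*)$.

For example, keep the $k-m$ items of $P$ of largest unit cost, reduce $x^*$ on the others over $M$, and round up. The rounded items cost at most a fraction $m/k$ of $f(P)$. This is the classical bound $\rho(m,k)\le1+m/k$. Together with Theorem 1, it gives $\rho(m,m)=2$.

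To *double* an item is to set $x_j=2x_j^*$. This is possible outside the set

$$H=\{j\in P: b_j<2x_j^*\}.$$

An item $j\in H$ has $x_j^*\ge2$, so $f_j\le w_j/2$. Making it fully-copied adds less than $w_j$ to the cost.

## 3. Solutions with $m+1$ partially-copied items

In this section $m\ge2$. Lemmas 2 and 3 are proved under the following assumption, which we then refute.

> **(A)** Every $(m+1)$-cover has loss greater than $m-1$.

For $h\in P$, let $y^h$ be obtained by reducing $x^*$ on $P-h$ over $M$, and let $B_h$ be its set of basic items. Let $\varphi_j^h$ be the fractional part of $y_j^h$, and put $d_j=1-f_j$.

**Lemma 2.** *Under (A), there is a set $W\subseteq P$ of $m+1$ items such that $B_h=W-h$ for all $h\in W$. Let $r=m-f(W)\ge0$. For every $h\in W$, the numbers $\varphi_j^h$, $j\in W-h$, are positive and satisfy*

$$\sum_{j\in W-h}\varphi_j^h<1,\qquad\sum_{j\in W-h}\varphi_j^hf_j<d_h-r.\tag{1}$$

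*Moreover, $f_p>d_q>r$ for distinct $p,q\in W$, $x^*$ equals $1$ on $W$, and $w(P\setminus W)=r$.*

**Proof.** For each $h\in P$, the vector $\lceil y^h\rceil$ is an $(m+1)$-cover. Hence

$$m-1<\sum_{j\in B_h}\big(\lceil y_j^h\rceil-y_j^h\big)f_j\le m-f_h.$$

Thus every item of $P$ costs less than $1$, and the sum has exactly $m$ terms, all positive. The first inequality now gives

$$\sum_{j\in B_h}\varphi_j^h<1,\qquad d(B_h)+\sum_{j\in B_h}\varphi_j^hf_j<1.\tag{2}$$

Every $S\subseteq P$ has $d(S)\ge|S|-m$. By (2), the union of two sets $B_h$ therefore has at most $m+1$ items. In other words, each of these sets misses at most one item of any other.

Take one such set $B$ and an item $p\in B$. Then $W=B\cup B_p$ has $m+1$ items, $B_p=W-p$, and $B=W-q$ for some $q\ne p$. For $h\in W-p-q$, the set $B_h$ misses $h$, so it contains all other items of $B$ and of $B_p$. Thus $B_h=W-h$. Such an $h$ exists because $m\ge2$, and comparing $B_q$ with $B_p$ and $B_h$ gives $B_q=W-q$.

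Since $d(W)=1+r$, (2) implies (1), and hence $d_h>r$. Any two items $p,q\in W$ lie in a common $B_h$, so $d_p+d_q<1$, that is, $f_p>d_q$. A second copy of $p$ in $x^*$ would give $w(P)\ge f(W)+f_p>m$. So $x^*=1$ on $W$, and $w(P\setminus W)=r$. □

The next lemma finds an item of $W$ that can be replaced cheaply in any $m-1$ of the dimensions.

**Lemma 3.** *Under (A), there are an item $z\in W$, a bijection $q\mapsto i(q)$ from $W-z$ to $M$, and numbers $t_q\in[0,1]$ with $t_qu_{i(q),q}=u_{i(q),z}$, such that*

$$\sum_{q\in W-z-p}t_qf_q<f_z-r\qquad\text{for every }p\in W-z.$$

**Proof.** Let $h,q\in W$ be distinct. In $y^h$, round $q$ down and the other basic items up. The loss is below $m-1$, so by (A) the result is not a cover. Some dimension $i=i_h(q)$ therefore satisfies

$$\sum_{j\in W-h-q}(1-\varphi_j^h)u_{ij}<\varphi_q^hu_{iq}.\tag{3}$$

By (1), $1-\varphi_j^h>\varphi_q^h$ for each $j$ in the sum. So $q$ is the unique item of $W-h$ of largest utility in dimension $i_h(q)$. In particular, $i_h$ is a bijection from $W-h$ to $M$.

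In each dimension, mark one item of $W$ of largest utility. Let $z$ be an unmarked item and put $i(q)=i_z(q)$. The item marked in dimension $i(q)$ must be $q$. Hence $t_q=u_{i(q),z}/u_{i(q),q}$ lies in $[0,1]$.

Fix $p\in W-z$. For $q\in W-z-p$, no item of $W-p$ other than $q$ can be the unique largest in dimension $i(q)$. Thus $i_p(q)=i(q)$, and (3) gives $t_q<\varphi_q^p/(1-\varphi_z^p)$. Using (1) and $f_z>d_p$, we obtain

$$\sum_{q\in W-z-p}t_qf_q<\frac{d_p-r-\varphi_z^pf_z}{1-\varphi_z^p}\le d_p-r<f_z-r.\qquad□$$

**Theorem 2.** *For every $m\ge2$, $\rho(m,m+1)=2-1/m$.*

**Proof.** By Theorem 1, it suffices to refute (A). The set $H$ is disjoint from $W$. Let $X=P\setminus(W\cup H)$, so that $w(X)+w(H)=r$.

Suppose first that $a_i(X)\le u_{iz}$ for all $i$. Starting from $x^*$, remove the items of $X$, double $z$ and make $H$ fully-copied. This is an $(m+1)$-cover of loss at most $f_z+r<1\le m-1$, contradicting (A).

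Otherwise $a_{i(p)}(X)>u_{i(p),z}$ for some $p\in W-z$. Starting from $x^*$, remove $z$, double $X$, make $H$ fully-copied, and raise each $q\in W-z-p$ to $1+t_q\le b_q$. The utility of $z$ is replaced by $X$ in dimension $i(p)$, and by $q$ in each other dimension $i(q)$. By Lemma 3, the cost changes by at most $-f_z+r+(f_z-r)=0$.

Reduce this vector on $(W-z-p)\cup X$ over $M$ and round up. Only $p$ and at most $m$ basic items can be partially-copied. The loss is at most

$$f(W-z-p)+r=m-1-d(W-z-p)+r<m-1,$$

since $W-z-p$ is nonempty and each of its items has $d_q>r$. This again contradicts (A). □

**Corollary 1.** *For fixed $m\ge2$ and $\varepsilon>0$, mD-minKP has a polynomial time $(2-1/m+\varepsilon)$-approximation whose solutions have at most $m+1$ partially-copied items. No algorithm with solutions of this form has a guarantee below $2-1/m$.*

**Proof.** The argument above does not require $x^*$ to be optimal. It applies (A) only to $O(|N|+m^2)$ explicit vectors, obtained from at most $|N|+1$ linear programs. It therefore finds an $(m+1)$-cover of loss at most $m-1$ in polynomial time. Apply it to a solution of cost at most $(1+\varepsilon/2)\mathrm{OPT}$, which can be computed in polynomial time for fixed $m$ and $\varepsilon$ [5, 9]. The second statement follows from Theorem 1. □

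## 4. Solutions with $m+s$ partially-copied items

Let $1\le s\le m/20$ and $k=m+s$. The bases no longer lie in a common set of $m+1$ items, so a different argument is needed. We work under the following assumption until we refute it in Theorem 3.

> **(B)** Every $k$-cover has loss greater than $m-s$.

We first isolate a set $X$ of very small weight. We then identify the dimensions in which $X$ can play the role of the cheap item in the first example of Theorem 1. If there are at least $s$ of them, we spend one additional partially-copied item on each. If there are fewer, we show that many items need not be rounded up.

**The weights.** Let $L=P\setminus H$, and let $K$ consist of the $\min\{s,|L|\}$ heaviest items of $L$. Reducing $x^*$ on $P\setminus K$ over $M$ and rounding up gives a $k$-cover of loss at most $m-w(K)-w(H)/2$. If $K=L$, this is at most $m/2$, contrary to (B). Hence $|K|=s$. With $\tau=s-w(K)$, (B) gives

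$$0\le w(H)<2\tau.$$

By the choice of $K$, every item of $L\setminus K$ weighs less than $1$, and

$$w(S)\le t\,(1-\tau/s)\qquad\text{whenever }S\subseteq L,\ |S|\le t\text{ and }t\ge s.\tag{4}$$

The cover above rounds at most $m$ items, so $m-s<m(1-\tau/s)+\tau$. Hence $\tau<s/19$.

From now on $H$ is fully-copied, and we describe vectors on $L$ only. Dimension $i$ is *covered* by $x$ if $u_i(x)\ge a_i(L)$. The *gain* of $x$ is $2w(L)-f(x)$. The total loss, including that on $H$, is at most $m$ minus the gain. By (B), every $k$-cover obtained in this way has gain less than $s$.

**Owners.** Start with $O=\emptyset$ and $R=L$. While some dimension $i$ has no owner and some $j\in R\setminus K$ satisfies $a_{ij}\ge a_i(R-j)$, declare $j$ the *owner* $o_i$ of $i$ and move it from $R$ to $O$. At the end, let $M_1$ be the set of dimensions with an owner, $M_2=M\setminus M_1$ and $e=|M_2|$. Then

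$$a_{i,o_i}\ge a_i(R)\quad(i\in M_1),\qquad\qquad a_{ij}<a_i(R-j)\quad(i\in M_2,\ j\in R\setminus K).\tag{5}$$

All vectors below are at least $x^*$ on $O$. Doubling $o_i$ therefore covers $i\in M_1$, whatever the values on $R$.

**The set $X$.** Let $y$ be obtained by reducing $x^*$ on $R\setminus K$ over $M_2$, and let $B$ be its set of basic items. Note that $|O\cup K\cup B|\le k$. For $j\in R\setminus K$, put

$$\delta_j=w_j-(\lceil y_j\rceil-y_j)f_j\ge0.$$

Doubling $O$ and taking $\lceil y\rceil$ on $R$ gives a $k$-cover of gain at least $w(K)+\delta(R\setminus K)$. Hence $\delta(R\setminus K)<\tau$. Define

$$X=\{j\in R\setminus K:\delta_j>w_j/6\},\qquad G=R\setminus(K\cup X),\qquad V=G\cup K.$$

The sets $O$, $V$, $X$ partition $L$, and

$$w(X)<6\tau,\qquad w(O\cup V)>m-8\tau.\tag{6}$$

An item $j\in G$ satisfies $(\lceil y_j\rceil-y_j)f_j\ge5w_j/6$. So $x_j^*=1$, and the fractional part of $y_j$ lies in $(0,1/6]$. In particular $G\subseteq B$ and $w(G)\le e$.

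**Rigid dimensions.** A dimension $i\in M_1$ is *rigid* if $a_i(V)\le a_i(X)$. A dimension $i\in M_2$ is *rigid* if some item of $G$, which we also denote by $o_i$, satisfies $a_{i,o_i}\ge2a_i(V-o_i)$. In the second case, (5) gives $a_{i,o_i}<a_i(V-o_i)+a_i(X)$. So in both cases

$$a_i(V-o_i)\le a_i(X).\tag{7}$$

Let $r_1$ and $r_2$ be the numbers of rigid dimensions in $M_1$ and $M_2$.

**Lemma 4.** *Under (B), $r_1+r_2<s$.*

**Proof.** Suppose that $I$ is a set of $s$ rigid dimensions, and let $A=\{o_i:i\in I\cap M_2\}$. Starting from $x^*$, perform the following steps.

1. Double $X$ and the owners of the dimensions in $M_1\setminus I$.
2. Reduce on $V\setminus A$ over $M_2\setminus I$. Let $B'$ be the set of basic items.
3. Reduce on $B'\cup X$ over $M_2\cup I$, and round up.

After Step 2, the dimensions in $M_2\setminus I$ are covered. So are those in $I$, because by (7) the added copies of $X$ replace all of $V\setminus A$. Step 3 keeps these dimensions covered. Those in $M_1\setminus I$ are covered by their owners. The number of partially-copied items is at most

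$$|O|+|A|+|M_2\cup I|\le|M_1|+|I\cap M_2|+|M_2|+|I\cap M_1|=k.$$

The doubled owners and the items of $B'$ are at most $m-s$ distinct items of $L$. By (4) and (6), the loss is at most

$$(m-s)(1-\tau/s)+2w(X)+w(H)<m-s-19\tau+14\tau<m-s,$$

which contradicts (B). □

**Lemma 5.** *Under (B), $e<6s+r_2+16\tau$.*

**Proof.** Let $G'$ be obtained from $G$ by removing the items $o_i$ of the rigid dimensions in $M_2$. Since $w(O)\le m-e$ and $w(K)<s$, (6) gives

$$w(G')>e-r_2-s-8\tau.$$

Let $Z$ be a uniformly random subset of $G'$. Call $i\in M_2$ *safe* if $a_i(V\setminus Z)\ge a_i(V)/6$, and let $J$ be the set of unsafe dimensions.

Rigid dimensions of $M_2$ are always safe. So are those in which $a_i(V)=0$ or an item of $K$ carries at least two thirds of $a_i(V)$. In any other dimension of $M_2$, every item of $V$ carries less than two thirds. Then $V$ splits into two parts that each carry at least one third: take as one part a single item carrying at least one third if there is one, and otherwise add items until one third is reached.

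By the symmetry between $Z$ and $G'\setminus Z$, each part has at least half of its utility outside $Z$ with probability at least $1/2$. These two events are independent, and either makes the dimension safe. Hence $\mathbb E|J|\le(e-r_2)/4$.

Starting from $y$, double $O\cup K$ and round up all other items outside $Z$. A safe dimension is now covered even if $Z$ is rounded down. Indeed, rounding all of $G$ down removes at most $a_i(V)/6$, after which raising $G\setminus Z$ by one copy and doubling $K$ adds $a_i(V\setminus Z)$.

Reduce on $Z$ over $J$ within the intervals $[\lfloor y_j\rfloor,\lceil y_j\rceil]$, and round up. This last rounding costs at most $|J|$. All dimensions are covered, and the partially-copied items lie in $O\cup K\cup B$. The cost is at most $w(L)+w(L\setminus Z)+|J|$, so the gain is at least $w(Z)-|J|$. Taking expectations,

$$s>\frac{e-r_2-s-8\tau}{2}-\frac{e-r_2}{4},$$

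which is the stated inequality. □

**Theorem 3.** *For all integers $m\ge1$ and $0\le s\le m/20$, $\rho(m,m+s)=2-s/m$.*

**Proof.** The lower bound and the case $s=0$ are in Section 2, so it remains to refute (B). Let $O'$ be the set of owners of the non-rigid dimensions in $M_1$. Take $x^*$ on $O'$, double $O\setminus O'$ and $K$, take $\lceil y\rceil$ on $X$, and take $\max\{\lceil y_j\rceil,2\}$ copies of each $j\in G$. The partially-copied items lie in $O\cup K\cup B$.

This vector is at least $y$, so it covers $M_2$. The rigid dimensions in $M_1$ are covered by their owners. In a non-rigid dimension $i\in M_1$, the utility is at least

$$a_i(O)+2a_i(V)>a_i(O)+a_i(V)+a_i(X)=a_i(L).$$

We thus have a $k$-cover. Each $j\in G$ receives at most one copy beyond $\lceil y_j\rceil$, so the gain is at least $w(O')-w(G)$. By (6), $w(O')>m-8\tau-r_1-s-e$. Using $w(G)\le e$, then Lemma 5, then Lemma 4, the gain exceeds

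$$m-2e-s-r_1-8\tau\ >\ m-13s-2r_2-r_1-40\tau\ >\ m-15s-40\tau.$$

Since $m\ge20s$ and $\tau<s/19$, this is greater than $s$, contradicting (B). □

## 5. Ordering the constraints

Algorithm $m$-Greedy treats the dimensions in an arbitrary order, and Rapine and Yaman ask whether a well-chosen order improves its guarantee. We restate their recursion (Algorithm 1 in [10]) in terms of *transitions* between items.

Fix a dimension $i$ and an item $j$. If $u_{ij}\ge D_i$, the only transition is $j\to j$, of cost $0$. Otherwise, take one copy of $j$ and scan the items of positive utility in non-decreasing order of density $f_l/u_{il}$. If taking all remaining copies of $l$ leaves the demand unmet, take them. If not, *discard* $l$ and record a transition $j\to l$. Its cost is that of the copies taken so far, plus that of the largest number of further copies of $l$ that leaves the demand unmet.

For a given order of the dimensions, a *chain* is a sequence $j_0\to\dots\to j_m$ with one transition per dimension, in that order. Its cost is $f_{j_m}$ plus the costs of the transitions. The *value* of $m$-Greedy is the least cost of a chain. The solution returned costs at most this value, and only $j_0,\dots,j_m$ can be partially-copied in it.

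Let $x^*$ now be optimal. The following lemma adapts Lemma 3 of [10].

**Lemma 6.** *In each dimension, every item $j$ used by $x^*$ has a transition $j\to l$ of cost at most $\mathrm{OPT}$ to an item used by $x^*$, such that if $l=j$ then the transition has cost $0$ or $x_j^*\ge2$.*

**Proof.** We may assume $u_{ij}<D_i$. Let $x'$ be $x^*$ minus one copy of $j$. It meets the residual demand, which the scan never does, so it uses a discarded item. Let $l$ be the first such item. Apart from the initial copy of $j$, the transition pays for the copies of least density among the items not discarded before $l$. The vector $x'$ draws its utility from these same items and has more of it. So the transition costs at most $f_j+f(x')=\mathrm{OPT}$. If $l=j$, then $x_j^*\ge2$. □

**Theorem 4.** *Consider any order of the dimensions and the order obtained by moving its first dimension to the end. For at least one of the two, $m$-Greedy has value at most $(m+1/2)\mathrm{OPT}$. The factor $m+1/2$ cannot be lowered even if all orders are tried.*

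**Proof.** Let $g$ be an item of largest unit cost used by $x^*$. Build a chain for the first order from $j_0=g$ using Lemma 6. If $f_{j_m}\le\mathrm{OPT}/2$, we are done. Otherwise $j_m=g$ and $x_g^*=1$. If $j_1=g$, the first transition has cost $0$ and the chain costs at most $m\,\mathrm{OPT}$. If $j_1\ne g$, then $j_1\to\dots\to j_m\to j_1$ is a chain for the second order, and $f_{j_1}\le\mathrm{OPT}/2$.

For the lower bound, let every demand be $2$ and let $0<\varepsilon<1/2$. Item $0$ has cost $1$, infinite supply and utility $1$ in every dimension. For $i\in M$, item $i$ has cost $1-2\varepsilon$, supply $1$, and utility $1-\varepsilon$ in dimension $i$ only. Two copies of item $0$ show that $\mathrm{OPT}\le2$.

Only item $0$ is ever discarded, and every transition in dimension $i$ takes item $i$ and one copy of item $0$. So for every order, the solution contains items $1,\dots,m$ and $m+1$ copies of item $0$. Its cost is $2m+1-2m\varepsilon$. Let $\varepsilon\to0$. □

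## 6. Conclusion

We determined two limits on improving $m$-Greedy. Reordering the constraints brings its guarantee to $m+1/2$ and no further. For $m\ge2$, no algorithm whose solutions have at most $m+1$ partially-copied items can beat $2-1/m$, and for fixed $m$ this ratio can be approached in polynomial time.

The identity $\rho(m,m+s)=2-s/m$ holds for $s\le m/20$ and fails for $s>2m/3$. We did not optimize the constant $20$, and apart from the case $s=1$ the intermediate range remains open. It would be interesting to know whether the identity holds up to $2m/3$, or whether an example with interacting dimensions overtakes the independent knapsacks earlier.
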